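\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\col}{\operatorname{col}}

\title{\bf Exact Path Invariance of a Fixed-Pitch Quadrotor on Three or Two Rotors: Sharp Gyroscopic Thresholds at Low Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a fixed-pitch quadrotor that has lost rotors can still fly exactly along a geometric path at low speed. The model has a physically realizable inertia $\operatorname{diag}(J_1,J_2,J_3)$, linear rotational drag, and propeller angular momentum. Rotor speeds are nonnegative, bounded, and rate-limited. The answer is the same for every smooth closed path without vertical tangents. It is decided by the ratio of propeller momentum to body spin rate in post-failure hover. With axis 1 joining the intact rotor pair, the threshold for this ratio is $J_1+J_3-J_2$ on three rotors and $3J_1+J_3-J_2$ on two opposite rotors. Above the threshold, we construct a local control law that keeps the path-following manifold invariant and exponentially attractive, under conditions on the initial heading and spin. It also regulates the speed $v$ up to an error $O(v^3)$. Below the threshold, every sufficiently slow motion that converges to the path comes to rest, whatever the controller. The two cases of equality remain open.
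\end{abstract}

\section{Introduction}

An unmanned aerial vehicle (UAV) flying near obstacles should not leave its planned path when a rotor fails. The strongest form of this requirement is path invariance: the center of mass (CoM) stays on the curve itself, with no surrounding tube. For a quadrotor with one failed rotor, invariance was obtained by dynamic feedback linearization in~\cite{AWN}. Al Lawati and Akhtar~\cite{AA} obtained it by quasi-static feedback (QSF), and related designs cover a hijacked rotor~\cite{MAA} and a slung payload~\cite{AApay}. These proofs do not show that the commanded rotor thrusts are nonnegative, and~\cite{AApay} notes that this needs a separate check.

The check is not a formality. After a failure, one body torque has a fixed sign~\cite{SVR}, and hovering with a motionless CoM requires the rotor opposite the failed one to be off. The vehicle therefore operates at the boundary of its input set.

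Fault-tolerant flight itself is well established. Relaxed hover allows flight after the loss of up to three rotors~\cite{MD}. Incremental inversion~\cite{Sun}, predictive control~\cite{Nan}, and passive designs~\cite{Ke} have been tested in flight, and static hover with one-way rotors is characterized in~\cite{MRF}. These works do not address exact path invariance. To our knowledge, they leave open whether an ordinary fixed-pitch quadrotor can keep its CoM exactly on a curved path, and how many rotors this takes. As in~\cite{AA}, we assume that fault detection and reconfiguration are instantaneous.

We answer both questions at low speed, for smooth closed paths without vertical tangents and the model of Section~\ref{sec:model}. The deciding quantity is the angular momentum of the propellers, which is omitted in~\cite{AA}. Let $\bar H$ be this momentum and $\bar r$ the body spin rate in post-failure hover, and put
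\begin{equation}\label{eq:mu}
\mu:=\frac{J_1+J_3-J_2-\bar H/\bar r}{J_1}.
\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item For $\mu<0$, we give a smooth three-rotor feedback that locally achieves invariance and exponential convergence with strictly positive thrusts, for suitable initial heading and spin (Theorem~\ref{thm:pos}(i)).
\item For $\mu<-2$, we obtain these guarantees with only two opposite rotors. The speed along the path is still regulated, although the two transverse constraints use up both inputs (Theorem~\ref{thm:pos}(ii)).
\item We prove that both thresholds are sharp on every such path. Sustained slow motion on the path is impossible on three rotors if $\mu>0$, and on two opposite rotors if $\mu>-2$. It is also impossible under every other failure pattern (Theorem~\ref{thm:neg}).
\end{enumerate}

The algebraic thrust law and the linear transverse dynamics are taken from~\cite{AA}. The idea of using the timing along a path to remove a limitation of tracking is due to~\cite{AHK}. Tracking through singularities of a decoupling matrix is studied in~\cite{HD,TS,Bor}, and motion planning through singular reduced dynamics in~\cite{SGS}. The singularities met here are folded nodes, which are known to admit a continuum of crossing solutions~\cite{SW}. Our two-rotor law uses the choice among these solutions as its missing input.

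Section~\ref{sec:model} gives the model and Section~\ref{sec:problem} the problem. The control laws are constructed in Section~\ref{sec:design} and analyzed in Section~\ref{sec:stab}. Section~\ref{sec:neg} proves necessity, Section~\ref{sec:ex} evaluates the thresholds for one vehicle, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $\hat\Omega x=\Omega\times x$. Dots and superscripts $(i)$ denote time derivatives. We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$, and $A\asymp B$ if the bound holds both ways. The positive constants $c,C$ may change from line to line. They may depend on the vehicle and the path, but never on time or on the speed.

\section{Modeling}\label{sec:model}

Let $p$ be the CoM position in a north-east-down frame. The attitude is $R=[b_1\ b_2\ b_3]\in\mathrm{SO}(3)$, and $\Omega$ is the body angular velocity. The rotors produce a thrust $u$ along $-b_3$ and a torque $\tau$, and they carry an angular momentum $-Hb_3$. The equations of motion are
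\begin{equation}\label{eq:model}
\ddot p=ge_3-\frac um b_3,\qquad \dot R=R\hat\Omega,\qquad
\dot L=\tau-\Omega\times L-DJ\Omega,\qquad L:=J\Omega-He_3 .
\end{equation}
Here $J=\operatorname{diag}(J_1,J_2,J_3)$, and $D=\operatorname{diag}(k_1,k_2,k_3)>0$ models aerodynamic drag. We write $k:=k_1$. The terms in $H$ are the gyroscopic and reaction torques of the propellers~\cite{Sun}.

\subsection{UAV Rotor Failure Model}

After relabeling and reflection, we may assume that rotor 4 has failed, and that rotors 1 and 3 lie on the $b_1$ axis and turn about $-b_3$. Rotor $i$ has speed $\omega_i$ and thrust $f_i=c_f\omega_i^2$. Then
\[
u=f_1+f_2+f_3,\qquad
\tau=\col\bigl(\ell f_2,\ \ell(f_1-f_3),\ c_d(f_1-f_2+f_3)\bigr),\qquad
H=J_p(\omega_1-\omega_2+\omega_3),
\]
with $c_f,\ell,c_d>0$ and propeller inertia $J_p\ge0$. A solution is \emph{admissible} if the rotor speeds are Lipschitz and
\begin{equation}\label{eq:adm}
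0\le\omega_i\le\omega_{\max},\qquad |\dot\omega_i|\le\dot\omega_{\max}.
\end{equation}
The limits are finite and positive, and the initial rotor speeds are free. The \emph{two-rotor} case is $\omega_2\equiv0$.

The UAV hovers with $\omega=(\bar\omega,0,\bar\omega)$, $H=\bar H$, and $\Omega=\bar re_3$, where
\[
\bar\omega=\sqrt{\frac{mg}{2c_f}},\qquad \bar H=2J_p\bar\omega,\qquad \bar r=\frac{c_dmg}{k_3J_3}.
\]
We use the state $x=(p,\dot p,R,\Omega_1,\Omega_2,r)$, with $r:=\Omega_3-(H-\bar H)/J_3$. The rotational equations become
\begin{subequations}
\begin{align}
J_1(\dot\Omega_1+k\Omega_1)+\bigl((J_3-J_2)\Omega_3-H\bigr)\Omega_2&=\ell f_2,\label{eq:roll}\\
J_2(\dot\Omega_2+k_2\Omega_2)+\bigl((J_1-J_3)\Omega_3+H\bigr)\Omega_1&=\ell(f_1-f_3),\label{eq:pitch}\\
J_3(\dot r+k_3\Omega_3)+(J_2-J_1)\Omega_1\Omega_2&=c_d(u-2f_2).\label{eq:yaw}
\end{align}
\end{subequations}
Moreover, $\frac12\frac{d}{dt}\|L\|^2=\dotp{L}{\tau-DL-k_3He_3}$. Every admissible solution therefore eventually satisfies $\|\Omega\|\le\Omega_{\max}$, a constant that depends only on the vehicle.

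\section{Problem formulation}\label{sec:problem}

\begin{assumption}\label{asp}
The path and the vehicle satisfy the following conditions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item The path $\cC\subset\R^3$ is a smooth embedded closed curve whose tangent is nowhere vertical.
\item $\omega_{\max}>\bar\omega$.
\item $J_3\le J_1+J_2$, with strict inequality if $J_p=0$.
\end{enumerate}
\end{assumption}

Condition A2 says that two rotors can lift the UAV. Condition A3 holds for every physical vehicle, and it gives $\mu<2$.

Parameterize $\cC$ as $\gamma(s)$, where $s$ is the arc length of its horizontal projection. Let $N=e_3\times\gamma'$. Near $\cC$, the equation
\begin{equation}\label{eq:tube}
p=\gamma(s)+h_1N(s)+h_2e_3
\end{equation}
defines the transverse outputs $h_1(p),h_2(p)$ and the path coordinate $s(p)$. The path-following manifold $\mathcal X^*$ consists of the states near level flight that are compatible with motion along $\cC$. Its equations are given in Section~\ref{sec:coord}.

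\begin{problem}[Fault-tolerant path following with fixed-pitch rotors]\label{prob}
For every sufficiently small $v>0$, find a control law satisfying~\eqref{eq:adm} that achieves the following goals from an open set of initial states that meets $\mathcal X^*$.
\begin{enumerate}[label=\textbf{G\arabic*}]
\item The distance from $p$ to $\cC$ decays exponentially.
\item If $x(0)\in\mathcal X^*$, then $p(t)\in\cC$ for all $t\ge0$.
\item $\limsup_{t\to\infty}|\dot s-v|\le v/2$.
\item The angular velocity is bounded.
\end{enumerate}
\end{problem}

\begin{remark}
This is the problem of~\cite{AA} with the rotor constraints added and with a tolerance in G3. Some tolerance is unavoidable (Remark~\ref{rmk:ripple}). Our laws reduce it to $O(v^3)$.
\end{remark}

\section{Solution using a QSF}\label{sec:design}

We first impose linear transverse dynamics and show that a single scalar constraint remains. We then choose the tangential motion so that this constraint holds.

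\subsection{Reduction to one constraint}\label{sec:coord}

Following~\cite{AA}, we require
\begin{equation}\label{eq:trans}
h_1^{(4)}=-K_1\col(h_1,\dot h_1,\ddot h_1,h_1^{(3)}),\qquad \ddot h_2=-K_2\col(h_2,\dot h_2),
\end{equation}
with any stabilizing gains. Equivalently, $\dot z^\perp=A_\perp z^\perp$, where $z^\perp=\col(h_1,\dot h_1,\ddot h_1,h_1^{(3)},h_2,\dot h_2)$ and $A_\perp$ is Hurwitz. Since $\dotp{\nabla h_2}{e_3}=1$, the second equation in~\eqref{eq:trans} fixes the thrust:
\begin{equation}\label{eq:u}
u=m\,\frac{g+\dot p^\top(\nabla^2h_2)\dot p+K_2\col(h_2,\dot h_2)}{\dotp{\nabla h_2}{b_3}} .
\end{equation}
Under~\eqref{eq:u}, both $\ddot p$ and $p^{(3)}$ are functions of $x$, and $\mathcal X^*=\{z^\perp=0\}$.

Let $d_1$ be the normalized projection of $\gamma'(s)$ onto the plane $b_3^\perp$, and let $d_2=b_3\times d_1$. Define the heading $\psi$ and two scalars $w,y$ by
\[
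b_1=\cos\psi\,d_1+\sin\psi\,d_2,\qquad -g\dot b_3=w\,d_1+y\,d_2 .
\]
Then $wd_1+yd_2$ is the projection of $(mg/u)p^{(3)}$ onto $b_3^\perp$. Thus $w$ and $y$ measure the tangential and lateral jerk. Put
\[
\chi:=\col(\dot s,\ddot s,w,z^\perp),\qquad X:=(s,\psi,r,\chi),\qquad \nu:=\dot w,\qquad
\iota:=\|z^\perp\|+|\dot s|^3+|\dot s\ddot s|+\ddot s^2,
\]
\[
a:=\dot\psi+\frac{(J_3-J_2)\Omega_3-H}{J_1},\qquad
a_0(r):=\frac{(J_1+J_3-J_2)r-\bar H}{J_1}.
\]
Note that $a_0(\bar r)=\mu\bar r$. Below, $r$ ranges over a fixed bounded interval.

\begin{lemma}\label{lem:red}
Near $\chi=0$, $X$ is a coordinate system on the state space. For motions satisfying~\eqref{eq:trans} with $(\chi,\nu,\omega_2)$ small, the following hold.
\begin{enumerate}[label=(\alph*)]
\item We have $s^{(3)}=(1+O(\|\chi\|))w+O(\iota)$ and $y=\alpha_1\dot s^3+\alpha_2\dot s\ddot s+\dotp{\alpha_3}{z^\perp}$. Here $\alpha_1,\alpha_2$ are smooth in $(s,\dot s,\ddot s)$ and $\alpha_3$ is smooth in $(s,\chi)$. For $j\le3$, while the derivatives of $w$ of order less than $j$ are bounded,
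\begin{equation}\label{eq:yj}
|y^{(j)}|\lesssim\iota+\|\chi\|\sum_{i=0}^j|w^{(i)}| .
\end{equation}
\item Equations~\eqref{eq:u} and~\eqref{eq:pitch} determine $\omega_1,\omega_3$ uniquely near $\bar\omega$. These speeds and $\dot X$ are smooth functions of $(X,\nu,\omega_2)$. The functions
\[
\omega_1-\bar\omega,\quad\omega_3-\bar\omega,\quad\dot\psi-r,\quad\dot r+k_3(r-\bar r),\quad a-a_0(r)
\]
vanish when $(\chi,\nu,\omega_2)=0$.
\item A curve $X(t)$ with these dynamics gives a solution of~\eqref{eq:model} if and only if
\begin{equation}\label{eq:E}
F:=\frac{g\ell c_f}{J_1}\,\omega_2^2
=-\sin\psi\,(\dot w+kw)-a\cos\psi\,w+\cos\psi\,(\dot y+ky)-a\sin\psi\,y .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating~\eqref{eq:tube} gives
$p^{(3)}=\gamma's^{(3)}+3\gamma''\dot s\ddot s+\gamma'''\dot s^3$, plus terms linear in $z^\perp$.
We have $\dotp{\gamma'}{d_2}=0$. At $\chi=0$ we also have $\dotp{\gamma'}{d_1}=1$ and $u=mg$. Projecting onto $d_1$ and $d_2$ gives the formula for $y$. It also shows that $s^{(3)}$ is a smooth multiple $(1+O(\|\chi\|))w$ of $w$, plus an expression of the same form as $y$. The product rule then gives~\eqref{eq:yj}. In particular, $X$ determines $p,\dots,p^{(3)}$. Through $ub_3=m(ge_3-\ddot p)$ it determines $x$.

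By~\eqref{eq:trans}, the pair $(X,\nu)$ determines $p^{(4)}$ and hence $\ddot b_3$. Substitute $\dot\Omega_2=\dotp{\ddot b_3}{b_1}-\Omega_1\Omega_3$ into~\eqref{eq:pitch}. Its left side then vanishes at $(\chi,\nu)=0$ for all rotor speeds. The map $(\omega_1,\omega_3)\mapsto(f_1+f_3,f_1-f_3)$ is regular at $(\bar\omega,\bar\omega)$, so the implicit function theorem applies. The rest of (b) follows from~\eqref{eq:yaw} and $\dot\psi=\Omega_3-\dotp{\dot d_1}{d_2}$.

The only equation not yet imposed is~\eqref{eq:roll}. Substituting $g\Omega_1=y\cos\psi-w\sin\psi$ and $g\Omega_2=-w\cos\psi-y\sin\psi$ turns it into~\eqref{eq:E}.
\end{proof}

Fix a nominal initial heading $\psi_*$ with $\sin\psi_*\ne0$ and a nominal initial spin $r_*\ge0$. The nominal spin and heading are
\[
r_0(t):=\bar r+(r_*-\bar r)e^{-k_3t},\qquad \psi_0(t):=\psi_*+\int_0^tr_0 .
\]
With $\alpha>0$ a design parameter, we also define
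\[
\xi:=\col\bigl(s-s(0)-vt,\ \dot s-v,\ \ddot s\bigr),\qquad
\varepsilon_0:=\|z^\perp(0)\|+\|\xi(0)\|+|w(0)|,\qquad
\sigma(t):=v^3+\varepsilon_0e^{-\alpha t}.
\]

\subsection{Three rotors}\label{sec:three}

The right side of~\eqref{eq:E} must be nonnegative. We make it positive by a small oscillation along the path, synchronized with the spin.

\begin{lemma}\label{lem:wave}
Let $\mu<0$ and $a_0(r_*)\le0$. There are $C_P,c_0,t_*>0$ and a smooth function $q$, vanishing for $t\ge t_*$, with the following property. Put
\[
P(\psi):=\cos\psi\,e^{-C_P\sin^2\psi},\qquad W:=P(\psi)+q(t),\qquad W_1:=r_0(t)P'(\psi)+\dot q(t).
\]
Then $W=0$ at $(t,\psi)=(0,\psi_*)$, and
\begin{equation}\label{eq:wave}
-\sin\psi\,(W_1+kW)-a_0(r_0(t))\cos\psi\,W\ge2c_0 .
\end{equation}
This inequality holds at $\psi=\psi_0(t)$ for $t\le t_*$, and at all $\psi$ for $t\ge t_*$.
\end{lemma}

\begin{proof}
The substitution $(\psi,W)\mapsto(\psi+\pi,-W)$ preserves~\eqref{eq:wave}, so assume $\psi_*\in(0,\pi)$. Choose $t_*>0$ with $\psi_0(t_*)\in(\pi/2,\pi)$. Since $a_0$ is affine, there is $c>0$ with $r_0\ge c$ and $a_0(r_0)\le-c$ for $t\ge t_*/2$. For these $t$, the left side of~\eqref{eq:wave} with $q=0$ equals
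\[
e^{-C_P\sin^2\psi}\bigl[r_0\sin^2\psi-a_0(r_0)\cos^2\psi+2C_Pr_0\sin^2\psi\cos^2\psi-k\sin\psi\cos\psi\bigr].
\]
The bracket is at least $c-k^2/(8C_Pc)$, which is positive for large $C_P$.

On $[0,t_*]$, let $\Psi=\exp\int_0^t(k+a_0(r_0)\cot\psi_0)$. Along $\psi_0$, the left side of~\eqref{eq:wave} equals $-\Psi^{-1}\sin\psi_0\,\frac d{dt}(\Psi W)$. The function $\Psi P(\psi_0)$ is negative at $t_*$ and has a negative derivative there. Hence some smooth $V$ satisfies $V(0)=0$, $\dot V<0$ on $[0,t_*]$, and $V=\Psi P(\psi_0)$ near $t_*$. Take $q=V/\Psi-P(\psi_0)$.
\end{proof}

We combine this oscillation with a low-gain feedback~\cite{Lin} on $\xi$. For parameters $\lambda\in(0,1]$ and $\Lambda\ge1$, let
\begin{equation}\label{eq:law3}
\eta:=\lambda^3\xi_1+3\lambda^2\xi_2+3\lambda\xi_3,\qquad
\tilde w:=w+\eta-\Lambda\sigma W,\qquad
\nu=\Lambda(\sigma W_1+\dot\sigma W)-\dot\eta-\tilde w .
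\end{equation}
Here $\dot\eta$ is a function of $X$. The speed $\omega_2$ is the small positive root of~\eqref{eq:E}, and $\omega_1,\omega_3$ are given by Lemma~\ref{lem:red}(b).

\subsection{Two rotors}\label{sec:two}

With $\omega_2=0$, equation~\eqref{eq:E} reads $\Gamma(X,\nu)=0$, where $\Gamma$ is minus its right side. Put $\zeta:=\dot\nu$ and $S:=\partial\Gamma/\partial\nu$. Along the dynamics of Lemma~\ref{lem:red},
\[
\dot\Gamma=S\zeta+G(X,\nu),\qquad \ddot\Gamma=S\dot\zeta+Q(X,\nu,\zeta),
\]
with $G$ and $Q$ smooth.

\begin{lemma}\label{lem:SQ}
If $\delta:=\|\chi\|+|\nu|$ is small and $\zeta$ is bounded, then
\begin{gather*}
S=\sin\psi+O(\delta),\qquad \dot S=r\cos\psi+O(\delta),\qquad G=O(|w|+|\nu|+\iota),\\
Q=\bigl[(a_0(r)+2r)\cos\psi+k\sin\psi+O(\delta)\bigr]\zeta+O(|w|+|\nu|+\iota).
\end{gather*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:red}, $S-\sin\psi$ is smooth and vanishes at $\chi=0$. Also $\dot\chi=O(\delta)$. This gives the first two formulas.

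We obtain $G$ by setting $\zeta=0$ in $\dot\Gamma$, and $Q$ by setting $\dot\zeta=0$ in $\ddot\Gamma$. Differentiate $\sin\psi\,(\nu+kw)+a\cos\psi\,w$ accordingly. Every term has a factor $w$ or $\nu$, except for $[(a+2\dot\psi)\cos\psi+k\sin\psi]\zeta$ in the second derivative. The terms in $y$ are bounded by~\eqref{eq:yj}.
\end{proof}

We call a zero of $S$ a \emph{crossing}. Crossings occur twice per revolution, when the two rotors line up with the path. The control law has three parts.
\begin{enumerate}
\item Initialize $\nu$ and $\zeta$ by $\Gamma=\dot\Gamma=0$.
\item Between the crossing times $t_1<t_2<\cdots$, apply
\begin{equation}\label{eq:law2}
\dot\nu=\zeta,\qquad S\dot\zeta=-Q .
\end{equation}
\item At $t_j$, continue with a solution of $\Gamma=0$ for which $\zeta$ is bounded and
\begin{equation}\label{eq:cj}
\zeta(t_j+T)=c_j:=-K_3\,\xi(t_j).
\end{equation}
\end{enumerate}
The continuation, the time $T>0$, and the gain $K_3$ are constructed in the next section.

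\section{Stability analysis}\label{sec:stab}

\begin{theorem}\label{thm:pos}
Let Assumption~\ref{asp} hold, and fix $r_*\ge0$ and $\psi_*$ with $\sin\psi_*\ne0$. Consider either
\begin{enumerate}[label=(\roman*)]
\item three rotors under the law of Section~\ref{sec:three}, with $\mu<0$ and $a_0(r_*)\le0$; or
\item two rotors under the law of Section~\ref{sec:two}, with $\mu<-2$ and $a_0(r_*)+2r_*\le0$.
\end{enumerate}
There are design parameters and constants $\delta_*,C>0$ with the following property. If $v>0$ and
\[
v+\varepsilon_0+|\psi(0)-\psi_*|+|r(0)-r_*|\le\delta_*,
\]
then the closed-loop solution exists and is admissible for all $t\ge0$, and
\[
\dot z^\perp=A_\perp z^\perp,\qquad \|\xi(t)\|\le C\bigl(v^3+\varepsilon_0e^{-\alpha t}\bigr).
\]
In case (i), the three rotor speeds are smooth and strictly positive.
\end{theorem}

\begin{proof}
We use a continuation argument. For a constant $M$ chosen below, suppose that up to the current time
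\begin{equation}\label{eq:boot}
\|\xi\|+|w|+|\nu|\le M\sigma,\qquad
\omega_2\le\sigma^{1/4}\ \text{ in case (i)},\qquad
|\zeta|\le M\sigma\ \text{ in case (ii)}.
\end{equation}
Implied constants will not depend on $M$. The symbol $o(1)$ denotes a quantity that tends to zero as $\delta_*\to0$, uniformly in time, with $M$ and the design parameters fixed. We choose the design parameters first, then $M$, and then $\delta_*$.

Take $\alpha$ at most half the decay rate of $A_\perp$. Then $\|z^\perp\|\lesssim\sigma$, and~\eqref{eq:boot} gives $\iota\lesssim\sigma$. By Lemma~\ref{lem:red},
\begin{equation}\label{eq:basic}
y,\dot y=O(\sigma),\qquad s^{(3)}=w+O(\sigma),\qquad r,\dot\psi=r_0+o(1),\qquad a=a_0(r_0)+o(1).
\end{equation}

\medskip\noindent\emph{Case (i).}
Take $\alpha\le\lambda/4$. Until $\lambda$ and $\Lambda$ are fixed, implied constants do not depend on them either. By~\eqref{eq:law3},
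\[
\dot{\tilde w}=-\tilde w+\Lambda\sigma(r_0-\dot\psi)P'(\psi)=-\tilde w+o(\sigma).
\]
Since $W=o(1)$ at $t=0$, it follows that $\tilde w=O(\sigma)$. The scaled error $\tilde\xi=\col(\lambda^2\xi_1,\lambda\xi_2,\xi_3)$ therefore obeys
\[
\dot{\tilde\xi}=\lambda A_1\tilde\xi+e_3\bigl(\Lambda\sigma W+O(\sigma)\bigr),
\]
where $A_1$ is the companion matrix with triple eigenvalue $-1$.

Since $P(\psi+\pi)=-P(\psi)$, the function $P$ has a bounded antiderivative $P_1$. By~\eqref{eq:basic},
\[
\sigma W=\frac d{dt}\Bigl(\frac{\sigma P_1(\psi)}{\bar r}\Bigr)+\sigma\,O\bigl(e^{-k_3t}+\lambda\bigr).
\]
We have $\|e^{\lambda A_1t}\|\lesssim e^{-\lambda t/2}$, and $\sigma(t')\le\sigma(t)e^{\lambda(t-t')/4}$ for $t'\le t$. Variation of constants, with one integration by parts, gives $\|\tilde\xi\|\lesssim(\Lambda+\lambda^{-1})\sigma$. Thus $\eta$ and $\dot\eta$ are $O((\lambda\Lambda+1)\sigma)$, and
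\begin{equation}\label{eq:wnu}
w=\Lambda\sigma W+O\bigl((\lambda\Lambda+1)\sigma\bigr),\qquad
\nu=\Lambda\sigma W_1+O\bigl((\lambda\Lambda+1)\sigma\bigr).
\end{equation}

Let $F_0$ be the right side of~\eqref{eq:E} evaluated at $\omega_2=0$. On $[0,t_*]$ we have $\psi=\psi_0+o(1)$. Hence Lemma~\ref{lem:wave}, \eqref{eq:basic}, and~\eqref{eq:wnu} give, for all $t$,
\[
F_0\ge\bigl(c_0\Lambda-C\lambda\Lambda-C\bigr)\sigma .
\]
Fix $\lambda$ small and then $\Lambda$ large. We obtain $F_0\asymp\sigma$.

The right side of~\eqref{eq:E} depends on $\omega_2$ only through $a$, which multiplies $w$ and $y$. So~\eqref{eq:E} takes the form
\[
(g\ell c_f/J_1)\,\omega_2^2-F_0-\omega_2F_1=0,
\]
where $F_1$ and its derivatives in $\omega_2$ are $O(\sigma)$. The left side is strictly convex in $\omega_2$ and negative at $0$. It has a unique small positive root $\omega_2\asymp\sqrt\sigma$, where its slope is $\asymp\sqrt\sigma$. The feedback is therefore well defined and smooth.

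Differentiating~\eqref{eq:law3} gives $\dot\nu=O(\sigma)$. The time derivatives of $F_0$ and $F_1$ at fixed $\omega_2$ are thus $O(\sigma)$, so $\dot\omega_2=O(\sqrt\sigma)$. For large $M$, these bounds make~\eqref{eq:boot} strict, and the solution continues for all time.

\medskip\noindent\emph{Case (ii).}
Choose $t_0>0$ so that $|\sin\psi|$ is bounded away from zero on $[0,t_0]$. For $t\ge t_0$ we have $r_0\ge c$ and $a_0(r_0)+2r_0\le-c$. By Lemma~\ref{lem:SQ}, there is a small constant $c_*>0$ such that, in the region $|\sin\psi|\le c_*$, equation~\eqref{eq:law2} implies
\begin{equation}\label{eq:node}
(S\cos\psi)\,\dot\zeta=b(t)\,\zeta+O(|w|+|\nu|+\sigma),\qquad b(t)\ge c,\qquad \tfrac d{dt}(S\cos\psi)\ge c .
\end{equation}
Outside this region, $|S|$ is bounded away from zero. There is thus one crossing per half-turn, and the gaps $t_{j+1}-t_j$ are bounded above and below. Write $\sigma_j=\sigma(t_j)$, and take $\alpha$ so small that $\sigma_{j+1}\ge\sigma_j/2$. Since $\sin\psi_*\ne0$, the equations $\Gamma=\dot\Gamma=0$ give $\nu(0),\zeta(0)=O(\sigma(0))$.

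\smallskip\noindent\emph{Step 1: arrival at a crossing.}
Start at time $0$ or at time $t_j+T$. Until the next crossing, either $|S|$ is bounded away from zero, or~\eqref{eq:node} holds with $S\cos\psi<0$. In the first case, $|\dot\zeta|\lesssim|w|+|\nu|+|\zeta|+\sigma$. In the second, $|\zeta|$ decreases whenever it exceeds $C(|w|+|\nu|+\sigma)$.

By Gronwall's inequality, $|w|+|\nu|+|\zeta|+\sigma$ stays below a constant multiple of its starting value. Hence $(X,\nu)$ has a limit at the crossing. There $\Gamma=S=0$ and $G=-\lim S\zeta=0$.

At the crossing, $\sin\psi=o(1)$. So $\Gamma=0$ gives $aw=O(\sigma)$, and $G=0$ gives $(a+\dot\psi)\nu=O(|w|+\sigma)$. Both coefficients are bounded away from zero. At every crossing, therefore,
\begin{equation}\label{eq:reset}
|w(t_j)|+|\nu(t_j)|\lesssim\sigma_j .
\end{equation}

\smallskip\noindent\emph{Step 2: departure from a crossing.}
We use a shooting argument of Wa\.zewski type. Let $Z=|c_j|+C_1\sigma_j$. For a large integer $n$, put $\zeta=0$ on $[t_j,t_j+1/n)$, and then solve~\eqref{eq:law2} from an arbitrary value $\zeta_0\in[-Z,Z]$.

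While $|\zeta|\le Z$ and $t\le t_j+T$, estimate~\eqref{eq:reset} gives $|w|+|\nu|\lesssim\sigma_j+TZ$. Now $S\cos\psi>0$. If $C_1$ is large and $T$ is small, then~\eqref{eq:node} gives $\zeta\dot\zeta>0$ whenever $|\zeta|=Z$.

Stop the solution when $|\zeta|=Z$ or $t=t_j+T$. Exits are transversal, so the stopped value of $\zeta$ is continuous in $\zeta_0$. It equals $\pm Z$ at $\zeta_0=\pm Z$, so it takes the value $c_j$. Since $|c_j|<Z$, the corresponding solution reaches $t_j+T$.

As $n\to\infty$, a subsequence of these solutions converges. The convergence is uniform for $(X,\nu)$, and locally uniform on $(t_j,t_j+T]$ for $\zeta$. On $[t_j,t_j+1/n]$, both $S$ and $G$ are $O(1/n)$. After that time, $\dot\Gamma=S\zeta+G$ is constant. The limit therefore satisfies $\Gamma\equiv0$, $|\zeta|\le Z$, and~\eqref{eq:cj}. This is the continuation used by the control law. Together with Step 1, it gives
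\begin{equation}\label{eq:half}
|w|+|\nu|+|\zeta|\lesssim\sigma_j+|c_j|\qquad\text{on }(t_j,t_{j+1}).
\end{equation}

\smallskip\noindent\emph{Step 3: the effect of $c_j$.}
Put $t'=t-t_j$ and $\Delta_j=\sigma_j+e^{-k_3t_j}(\|\xi(t_j)\|+|c_j|)$. On $(t_j,t_{j+1})$, each of the quantities
\[
\psi-\bar rt'\ (\mathrm{mod}\ \pi),\qquad \dot\psi-\bar r,\qquad a-\mu\bar r,\qquad \dot a,\qquad t_{j+1}-t_j-\pi/\bar r
\]
is $O(e^{-k_3t_j})+o(1)$. Let $\varphi(t')=e^{-kt'}\sin^{-\mu}(\bar rt')$ on $(0,\pi/\bar r)$. By $\Gamma=\dot\Gamma=0$, \eqref{eq:yj}, and~\eqref{eq:half}, the function
\[
\sin(\bar rt')(\dot w+kw)+\mu\bar r\cos(\bar rt')\,w=\varphi\sin(\bar rt')\,\frac d{dt}\Bigl(\frac w\varphi\Bigr)
\]
and its time derivative are both $O(\Delta_j)$.

Evaluating at $t'=T$ gives $c_j=(w/\varphi)\,\ddot\varphi+O(\Delta_j)$. Since $-\mu>2$, we may take $T$ so small that $\ddot\varphi(T)>0$. Also, $\varphi(t')\int_T^{t'}d\theta/(\varphi(\theta)\sin\bar r\theta)$ is bounded on $(0,\pi/\bar r)$. Integrating from $T$ gives
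\[
w=c_j\,\varphi(t')/\ddot\varphi(T)+O(\Delta_j),\qquad 0<t'<\min\{\pi/\bar r,\ t_{j+1}-t_j\}.
\]

\smallskip\noindent\emph{Step 4: tangential regulation.}
We have $\dot\xi=A_0\xi+e_3s^{(3)}$, where $A_0$ is the upper shift matrix. By~\eqref{eq:basic}, \eqref{eq:half}, and Step 3,
\[
\xi(t_{j+1})=A_d\,\xi(t_j)+B_dc_j+O(\Delta_j),
\]
where
\[
A_d=e^{\pi A_0/\bar r},\qquad
B_d=\frac1{\ddot\varphi(T)}\int_0^{\pi/\bar r}e^{(\pi/\bar r-t')A_0}e_3\,\varphi(t')\,dt' .
\]
Up to scaling, the only left eigenvector of $A_d$ is $e_3^\top$, and $e_3^\top B_d>0$. The pair $(A_d,B_d)$ is thus controllable.

Choose $K_3$ so that $A_d-B_dK_3$ is nilpotent, and choose a norm in which this matrix has norm at most $1/8$. In that norm,
\[
\frac{\|\xi(t_{j+1})\|}{\sigma_{j+1}}\le\Bigl(\frac14+Ce^{-k_3t_j}\Bigr)\frac{\|\xi(t_j)\|}{\sigma_j}+C .
\]
Step 1 gives $\|\xi(t_1)\|\lesssim\sigma_1$, and $t_j$ grows at least linearly. Hence $\|\xi(t_j)\|+|c_j|\lesssim\sigma_j$, with a constant independent of $j$ and $M$. For large $M$, induction on $j$ and~\eqref{eq:half} show that~\eqref{eq:boot} holds strictly, including along the trial solutions of Step 2. The solution thus exists for all time, and $(X,\nu)$ is Lipschitz across the crossings.

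\medskip\noindent\emph{Admissibility.}
In both cases, $(\chi,\nu,\omega_2)$ and its time derivative are $o(1)$. By Lemma~\ref{lem:red}(b), $\omega=(\bar\omega,0,\bar\omega)+o(1)$ and $\dot\omega=o(1)$. Thus~\eqref{eq:adm} holds for small $\delta_*$. By Lemma~\ref{lem:red}(c), we have a solution of~\eqref{eq:model}, and it satisfies~\eqref{eq:trans} exactly.
\end{proof}

The identity $\dot z^\perp=A_\perp z^\perp$ gives G1 and G2. The bound on $\xi$ gives G3 for small $v$, and admissibility gives G4.

\begin{remark}[The instant of failure]
A healthy UAV flying along $\cC$ with $\dot s\equiv v$ and $\psi\equiv\psi_*$ has $z^\perp=0$ and $\varepsilon_0=O(v^3)$. A jump in the rotor speeds does not change $p,\dot p,R,\Omega_1,\Omega_2$. Under the hypotheses of Theorem~\ref{thm:pos}, the failure therefore causes no deviation from the path. Flying with the arms at $45^\circ$ to the path ensures $\sin\psi_*\neq0$, whichever rotor fails.

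If the reaction impulse of the jump is neglected, as in~\cite{AA}, then $r_*=0$, which both cases allow. If total angular momentum is conserved instead, then $r_*=\bar H/J_3$. For $J_1=J_2$, this value is allowed in case (i) but not in case (ii). A later loss of rotor 2, after the spin has settled, corresponds to $r_*=\bar r$.
\end{remark}

\section{Necessity of the thresholds}\label{sec:neg}

Call an admissible solution an \emph{on-path motion} if it is defined on all of $\R$, with $p(t)\in\cC$ and $\|\Omega\|\le\Omega_{\max}$. In this section $v:=\sup|\dot s|$. The symbol $o(1)$ refers to $v\to0$, uniformly in time and over all on-path motions. Let $p_h$ be the horizontal part of $p$, and define $\rho\ge0$ by
\[
\rho^3:=\sup_t\int_t^{t+1}\|p_h^{(3)}\| .
\]

\begin{lemma}\label{lem:slow}
Along on-path motions, $\ddot w$ is uniformly bounded and $\chi,\nu,\rho=o(1)$. Furthermore,
\[
\omega=(\bar\omega,0,\bar\omega)+o(1),\qquad r,\dot\psi=\bar r+o(1),\qquad a=\mu\bar r+o(1),
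\]
and, for small $v$,
\begin{equation}\label{eq:rho}
v\lesssim\rho,\qquad \iota\lesssim\rho^3,\qquad |\dot y|\lesssim\rho|w|+\rho^4,\qquad
\rho^3\lesssim\sup_t\int_t^{t+1}|w|+\|y\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:adm}, the functions $\ddot p,\Omega,\dot\Omega_1,\dot\Omega_2$ are uniformly Lipschitz. So is $\ddot b_3$, and hence $w=-g\dotp{\dot b_3}{d_1}$ has a bounded second derivative.

Since $\dot p=O(v)$, interpolation gives $\ddot p=o(1)$. Thus $u=mg+o(1)$ and $b_3=e_3+o(1)$. Interpolating again gives $\dot b_3,\ddot b_3=o(1)$, and so $\chi,\nu,\rho=o(1)$. Equations~\eqref{eq:roll} and~\eqref{eq:pitch} give $f_2=o(1)$ and $f_1-f_3=o(1)$. As $r$ is bounded on $\R$, equation~\eqref{eq:yaw} gives $r=\bar r+o(1)$. Lemma~\ref{lem:red} now applies with $z^\perp=0$.

We have $\|\dot p_h\|=|\dot s|$ and $\|\ddot p_h\|\ge|\ddot s|$, and $p_h$ is bounded. For $l\ge1$, apply Taylor's formula to $p_h(t+l)-p_h(t-l)$ and to $\dot p_h(t+l)-\dot p_h(t)$. This yields
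\[
v\lesssim l^{-1}+l^2\rho^3,\qquad |\ddot s|\lesssim v\,l^{-1}+l\rho^3 .
\]
Taking $l=1/\rho$, or $l\to\infty$ if $\rho=0$, gives $v\lesssim\rho$ and $|\ddot s|\lesssim\rho^2$. Hence $\iota\lesssim\rho^3$ and $\|p^{(3)}\|+|s^{(3)}|\lesssim|w|+\rho^3$. Differentiating $y=\alpha_1\dot s^3+\alpha_2\dot s\ddot s$ gives the third estimate.

Finally, decompose $p^{(3)}$ along $d_1,d_2,b_3$. The horizontal part of $b_3$ is $o(1)$, so $\|p_h^{(3)}\|\lesssim|w|+|y|+o(\rho^3)$. This gives the last estimate.
\end{proof}

\begin{remark}\label{rmk:ripple}
For any $\mu$, an exactly constant small speed $v>0$ is impossible. Let $\kappa$ be the curvature of the horizontal projection of $\cC$. If $\dot s\equiv v$, then $w=-\kappa^2v^3+o(v^3)$, $y=\kappa'v^3+o(v^3)$, and $\dot w,\dot y=O(v^4)$. Near a point with $\kappa\neq0$, the right side of~\eqref{eq:E} is a sinusoid in $\psi$ of amplitude $\asymp v^3$, plus $o(v^3)$. It therefore takes negative values.
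\end{remark}

The next lemma concerns the limit of~\eqref{eq:E} on two rotors. Put $\beta:=k/\bar r>0$.

\begin{lemma}\label{lem:rigid}
Let $\mu>-2$ and $y\in\R$. Suppose that a real function $w\in W^{2,\infty}(\R)$ satisfies
\begin{equation}\label{eq:lim}
\sin\psi\,(w'+\beta w)+\mu\cos\psi\,w=(\beta\cos\psi-\mu\sin\psi)\,y ,
\end{equation}
where $'=d/d\psi$. Then $w\equiv0$ and $y=0$.
\end{lemma}

\begin{proof}
We first show that $w$ is smooth. Near a multiple $j\pi$, put $\theta=\psi-j\pi$. After multiplying $w$ by a smooth positive factor, equation~\eqref{eq:lim} becomes $\theta\hat w'+\mu\hat w=\hat g$, with $\hat g$ smooth. For $\theta\ne0$, this gives $\theta\hat w'''+(\mu+2)\hat w''=\hat g''$. Hence
\[
\hat w''(\theta)=\int_0^1t^{\mu+1}\hat g''(t\theta)\,dt+C_\pm|\theta|^{-\mu-2}.
\]
Boundedness forces $C_\pm=0$, so $w$ is smooth.

The difference $w(\cdot+2\pi)-w$ is a smooth bounded solution of the homogeneous equation. On the $j$th half-turn it equals $C_je^{-\beta\psi}|\sin\psi|^{-\mu}$. If $-\mu\notin\{0,1\}$, smoothness forces $C_j=0$. Otherwise, smoothness makes $|C_j|$ independent of $j$, and boundedness as $\psi\to-\infty$ forces $C_j=0$. So $w$ is periodic.

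Its Fourier coefficients satisfy
\[
(2-\mu-i\beta)w_2=(\mu-i\beta)(w_0-iy),\qquad
(n+2-\mu-i\beta)w_{n+2}=(n+\mu-i\beta)w_n\quad(n\ge1).
\]
The multiplier taking $w_n$ to $w_{n+2}$ is nonzero and has modulus $1+O(1/n)$. The coefficients of a smooth function decay faster than any power, so $w_n=0$ for all $n\ge1$. Thus $w_0=iy$. Since $w_0$ and $y$ are real, both vanish.
\end{proof}

\begin{theorem}\label{thm:neg}
Let Assumption~\ref{asp} hold. There is $v_0>0$ such that every admissible solution with
\[
\operatorname{dist}(p(t),\cC)\to0\quad\text{and}\quad\limsup_{t\to\infty}|\dot s|\le v_0
\]
has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\mu>0$, then $\dot s\to0$.
\item If $\mu>-2$ and $\omega_2\equiv0$, then $\dot s\to0$.
\item Neither $\omega_1$ nor $\omega_3$ vanishes identically.
\end{enumerate}
\end{theorem}

\begin{proof}
Shift the solution along times at which $|\dot s|$ approaches its upper limit. By the Arzel\`a--Ascoli theorem, a subsequence converges to an on-path motion whose $v$ equals that upper limit. Lemma~\ref{lem:slow} gives (iii). For (i) and (ii), it suffices to exclude on-path motions with small $v>0$. For these, $\rho>0$ by~\eqref{eq:rho}.

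\medskip\noindent\emph{Case (i).}
Here $0<\mu<2$. Fix $\mu_1\in(0,\mu)$ and $\mu_2\in(\max\{1,\mu\},2)$. On the $j$th half-turn, use $\theta=\psi-j\pi\in(0,\pi)$ as the independent variable, and write $'=d/d\theta$. Put
\[
\hat\mu:=a/\dot\psi=\mu+o(1),\qquad \hat\beta:=k/\dot\psi=\beta+o(1),\qquad
\Phi(\theta):=\exp\int_{\pi/2}^\theta(\hat\beta+\hat\mu\cot).
\]
Then $\sin^{\mu_2}\theta\lesssim\Phi\lesssim\sin^{\mu_1}\theta$, and~\eqref{eq:E} becomes
\begin{equation}\label{eq:Phi}
(\Phi w)'=\frac{\Phi}{\sin\theta}\Bigl[y'\cos\theta+(\hat\beta\cos\theta-\hat\mu\sin\theta)\,y-(-1)^jF/\dot\psi\Bigr].
\end{equation}
Define
\[
E:=\rho^4+\sup_j\int_0^\pi\Bigl(1+\frac\Phi{\sin\theta}\Bigr)|y'|\,d\theta .
\]
By~\eqref{eq:rho}, $0<E=o(1)$.

The product $\Phi w$ vanishes at both ends of the half-turn. Let $y_*$ be the value of $y$ at either end. Integrating~\eqref{eq:Phi} and using dominated convergence gives
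\begin{equation}\label{eq:sign}
(-1)^j\int_0^\pi\frac{\Phi F}{\dot\psi\sin\theta}\,d\theta=(I+o(1))\,y_*+O(E).
\end{equation}
Here, by integration by parts,
\[
I=\int_0^\pi e^{\beta(\theta-\pi/2)}\sin^{\mu-1}\theta\,(\beta\cos\theta-\mu\sin\theta)\,d\theta
=-\Bigl(\mu+\frac{\beta^2}\mu\Bigr)\int_0^\pi e^{\beta(\theta-\pi/2)}\sin^\mu\theta\,d\theta\ne0 .
\]
Since $F\ge0$, the left side of~\eqref{eq:sign} alternates in sign. Applying~\eqref{eq:sign} to two adjacent half-turns at their common end gives $|y_*|\lesssim E$. Hence $\|y\|_\infty\lesssim E$. The integral in~\eqref{eq:sign} is then $O(E)$ as well, and~\eqref{eq:Phi} gives
\[
|\Phi w|\lesssim E .
\]

Let $d=E^{1/(2+\mu_2)}$. We have $|w|\lesssim E\sin^{-\mu_2}\theta$, so $|w|\lesssim d^2$ at distances $d$ and $2d$ from either end. Since $\ddot w$ is bounded, the same bound holds within distance $d$ of the ends. With $\vartheta:=3/(2+\mu_2)\in(3/4,1)$, we obtain
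\[
\int_0^\pi|w|\,d\theta\lesssim d^3+Ed^{1-\mu_2}\lesssim E^\vartheta,
\]
\[
\int_0^\pi\frac{\Phi|w|}{\sin\theta}\,d\theta\lesssim\int_0^\pi\frac{\min\{E,\sin^{\mu_1}\theta\}}{\sin\theta}\,d\theta\lesssim E\log\frac1E\lesssim E^\vartheta .
\]
Now~\eqref{eq:rho} gives $\rho^3\lesssim E^\vartheta$, and then
\[
E\lesssim\rho^4+\rho E^\vartheta\lesssim E^{4\vartheta/3}.
\]
Since $4\vartheta/3>1$, this contradicts $0<E=o(1)$.

\medskip\noindent\emph{Case (ii).}
Suppose that there are two-rotor on-path motions with $0<v\to0$. Put $B=\|w\|_\infty+\|\nu\|_\infty+\|y\|_\infty$. By~\eqref{eq:rho}, we have $B>0$, $\iota\lesssim B$, and $\dot y=o(B)$.

We claim that $\|\zeta\|_\infty\lesssim B$. The function $\zeta=\ddot w$ is bounded, so Lemma~\ref{lem:SQ} applies. Away from the crossings, $\zeta=-G/S=O(B)$. On a fixed punctured neighborhood of a crossing $t_j$, the solution is smooth, and $\ddot\Gamma=0$ gives
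\[
(t-t_j)\,\dot\zeta=-b(t)\,\zeta+O(B),\qquad b(t)\ge(\mu+2)/2>0 .
\]
If $|\zeta|$ exceeded a sufficiently large multiple of $B$ somewhere in this neighborhood, it would grow at least like $|t-t_j|^{-(\mu+2)/4}$ toward $t_j$. This contradicts boundedness and proves the claim.

Shift time so that $|w|+|\nu|+|y|\ge B/4$ at $t=0$. Along a subsequence, $w/B$ converges in $C^1_{\rm loc}$ to a function in $W^{2,\infty}(\R)$. Likewise, $y/B$ converges locally uniformly to a constant, and $\psi$ converges modulo $2\pi$ to a uniform rotation at rate $\bar r$. The limits of $w/B$ and $y/B$ are not both zero, and they satisfy~\eqref{eq:lim}. This contradicts Lemma~\ref{lem:rigid}.
\end{proof}

Goals G1 and G3 require convergence to the path at a small speed that does not tend to zero. Theorems~\ref{thm:pos} and~\ref{thm:neg} therefore decide Problem~\ref{prob} as follows, under Assumption~\ref{asp}.
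\begin{center}
\begin{tabular}{lcc}
\hline
Working rotors & Solvable & Unsolvable\\
\hline
three & $\mu<0$ & $\mu>0$\\
two opposite & $\mu<-2$ & $\mu>-2$\\
two adjacent, or fewer than two & never & always\\
\hline
\end{tabular}
\end{center}
If $J_p=0$ and the principal moments satisfy strict triangle inequalities, then $0<\mu<2$. Without propeller momentum, Problem~\ref{prob} is therefore unsolvable for all such vehicles. This does not contradict~\cite{AA}, where the torques are unconstrained.

\section{Example}\label{sec:ex}

For $J_1=J_2$, the three-rotor condition reads $\bar H>J_3\bar r$. It says that the total angular momentum in hover points against the spin of the body. The two-rotor condition reads $\bar H>(2J_1+J_3)\bar r$.

Take the parameters used in~\cite{AA}: $m=3$~kg, $J=\operatorname{diag}(0.03,0.03,0.06)$~kg\,m$^2$, $c_d=0.01$~m, and $k_i=1$~s$^{-1}$. Then $\bar r\approx4.9$~rad/s. The thresholds for $\bar H$ are about $0.29$~N\,m\,s on three rotors and $0.59$~N\,m\,s on two. For an illustrative rotor speed $\bar\omega=600$~rad/s, they correspond to $J_p\approx2.5\times10^{-4}$ and $4.9\times10^{-4}$~kg\,m$^2$.

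A vehicle with light propellers and a fast post-failure spin lies on the unsolvable side. However, $\bar r$ is inversely proportional to the yaw drag. Within the model, any vehicle with $J_p>0$ passes both thresholds once $k_3$ is large enough.

\section{Conclusions}\label{sec:concl}

For slow flight along closed paths without vertical tangents, the single number $\mu$ decides whether a damaged fixed-pitch quadrotor can stay exactly on its path. Three rotors suffice when $\mu<0$, and two opposite rotors suffice when $\mu<-2$. Under the rotor limits~\eqref{eq:adm}, no controller succeeds when these inequalities are strictly reversed.

The critical values $\mu=0$ on three rotors and $\mu=-2$ on two remain open, as does fast flight. The positive results are local and assume an exact model and instantaneous reconfiguration. We have not studied the robustness of the two-rotor crossings, and we report no simulations or experiments.

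\end{document}
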